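# Computing Approximately Stable Clusterings of k-Edge-Colored Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game associated with the Max k-colored clustering problem, every vertex of a weighted edge-colored graph picks a color and earns the weight of its matched edges. A coloring is α-stable if no coalition can change colors so that the payoff of each member grows by a factor larger than α. A 2-stable coloring is known to exist, but the existence proof takes a pseudo-polynomial number of steps. Our main result is a deterministic polynomial-time algorithm that finds a (4+ε)-stable coloring, for arbitrary positive weights and any number of colors. Its weight is at least 1/2−ε times the optimum, and at least the weight of any coloring supplied to the algorithm. In quasi-polynomial time, the factor drops to 2+ε for the coalitions that avoid an exceptional set containing an arbitrarily small constant fraction of the vertices. The method gives a constant factor for all coordination games with nonnegative payoffs, bounded arity and a bounded number of actions. For polymatrix coordination games with k actions we obtain the factor O(k). Assuming the Unique Games Conjecture and P ≠ NP, this is optimal up to a factor O(log k).

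## 1 Introduction

Let $G=(V,E)$ be a graph in which each edge $e$ has a color in $\{1,\dots,k\}$ and a positive weight $w_e$. A *coloring* gives one of the $k$ colors to each vertex, and it *matches* an edge when both endpoints receive the color of that edge. The *weight* of a coloring is the total weight of the edges it matches. The problem Max-k-CC of Angel, Bampis, Kononov, Paparas, Pountourakis and Zissimopoulos [4] asks for a coloring of maximum weight, which we denote by OPT.

We study the version in which the vertices choose their own colors. The *payoff* of a vertex is the weight of its matched edges. A coloring is *α-stable*, or an *α-approximate strong equilibrium*, if no nonempty set of vertices can change colors in such a way that each of them gets more than α times its former payoff. We want a coloring that is both nearly stable and of large weight.

Angel et al. proposed their model as a way of adding categories of information to the information-sharing games of Kleinberg and Ligett [15], and they left its game-theoretic study open. Coalitions are essential in this study. If all vertices take the same color, then none of them gains by moving alone, however poor that color is. We show that stability against coalitions of every size can be reached in polynomial time, up to a small constant factor and with no loss in the objective of Max-k-CC.

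### 1.1 Related Works and Our Contribution

The ratio $1/e^2$ obtained in [4] for Max-k-CC was improved several times, see [2,12], and the problem was extended to hypergraphs in [3]. The ratio $1/2$ follows from results on allocation problems [1,13]. These algorithms come with no stability guarantee.

Our game is a polymatrix coordination game. With parallel edges and lists of allowed colors, it contains the coordination games on graphs of Apt et al. [6] and their weighted version. Rahn and Schäfer [21] proved that every polymatrix coordination game has a 2-stable outcome, and that α-stable outcomes may fail to exist when α is below the golden ratio. Their existence proof lets coalitions deviate until none can, and bounds the number of deviations only by the total weight. This is exponential when weights are written in binary.

Polynomial-time algorithms are known in two related settings. Anshelevich and Sekar [5] compute a 2-stable outcome when all players have the same strategies and an edge pays the same amount whichever strategy its endpoints agree on. Their proof uses this last assumption, which excludes colored edges. Approximate Nash equilibria can also be computed in cut, party affiliation and certain constraint satisfaction games [8,10,11]. In those games any two equilibria have potentials within a constant factor, a property that fails for coordination games, as noted in [21]. To our knowledge, no polynomial-time algorithm with a constant stability factor was known for our game, or for the weighted graph coordination games of [21].

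In Section 2, we give a polynomial-time algorithm that turns any coloring into a $(4+\varepsilon)$-stable coloring of at least the same weight. On hypergraphs of rank $r$ the factor is $r^2+\varepsilon$. At the end of that section we reach the factor $2+\varepsilon$ on graphs, in quasi-polynomial time, for the coalitions that avoid a small exceptional set. In Section 3, we treat arbitrary coordination games with nonnegative payoffs, fixed arity and $k$ actions, and we obtain the factor $120k$ in the polymatrix case. In Section 4, we deduce from known hardness results that this is optimal up to $O(\log k)$, assuming the Unique Games Conjecture and P ≠ NP. We do not know whether the constant 4 is optimal.

We borrow several ideas. Treating the weights one scale at a time comes from [8,10]. Our local moves are versions of expansion and fusion moves [9,17], and we compute them with the reduction to bipartite independent set that [4] uses for two colors. That a local optimum becomes a global one after a bounded change of the weights was shown for expansion moves in [16], and the same principle underlies certified algorithms [18]. Our contribution is to use such a change of weights to keep the moves at one scale from propagating to the larger scales.

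## 2 A Polynomial-Time Algorithm

We work in a slightly more general model, which we need again in Section 3. A *game of rank $r$* has $n$ vertices, $k$ colors and $m\ge1$ edges. An edge is a nonempty set of at most $r$ vertices. It has a positive integer weight and *demands* one color of each of its vertices, and it is matched when all its demands are met. Parallel edges are allowed, and rational weights are handled by scaling. An edge-colored graph is a game of rank 2 in which each edge demands the same color twice.

Let $M(s)$ be the set of edges matched by a coloring $s$, and let $D(s,t)$ be the set of vertices on which $s$ and $t$ differ. For a function $x$ on the edges, $x(H)$ is its sum over a set $H$. For a set $S$ of vertices we put
$$u_x(S,s)=\sum_{e\in M(s)}|e\cap S|\,x(e).$$
We omit the index when $x=w$, so $u(v,s)$ is the payoff of $v$. The edges of $M(s)$ that meet $D(s,t)$ are exactly those of $M(s)\setminus M(t)$. Hence, for $x\ge 0$,
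$$u_x(D(s,t),s)\le r\,x(M(s)\setminus M(t)).\tag{1}$$

**Definition.** A coloring $s$ is *γ-secure* if $w(M(t)\setminus M(s))\le\gamma\,u(D(s,t),s)$ for every coloring $t$.

**Lemma 1.** *A γ-secure coloring is $r\gamma$-stable.*

*Proof.* Let $S=D(s,t)$. By (1), $u(S,t)\le r\,w(M(t)\setminus M(s))\le r\gamma\,u(S,s)$. So the members of a nonempty $S$ cannot all gain a factor larger than $r\gamma$. ∎

Security also takes care of lists of allowed colors. Delete the edges that demand a forbidden color, and let $s$ be γ-secure. The set $Z$ of vertices having a forbidden color has payoff zero. Give them allowed colors, and call the result $s'$. Security implies $M(s')=M(s)$. Since $D(s,t)\subseteq D(s',t)\cup Z$ for every $t$, the coloring $s'$ is γ-secure too.

**Definition.** A *λ-cover* is a list of colorings $\sigma_j$ with multipliers $\mu_j\ge0$ such that, for every edge $e$, vertex $v$ and color $c$,
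$$\sum_{j:\,e\in M(\sigma_j)}\mu_j\ge1,\qquad \sum_{j:\,\sigma_j(v)=c}\mu_j\le\lambda .$$

These conditions imply $\lambda\ge1$ and $\sum_j\mu_j\le k\lambda$. In an edge-colored graph or hypergraph, the $k$ constant colorings with multipliers 1 form a 1-cover. A reader interested only in graphs may take $r=2$ and $\lambda=1$ throughout.

Fix a λ-cover. A *move* from $s$ is a pair $(j,T)$ with $T\subseteq D(s,\sigma_j)$, and it recolors $T$ according to $\sigma_j$. It *avoids* a set $F$ if $T\cap F=\emptyset$. Put
$$N_j(T)=\{e\in M(\sigma_j)\setminus M(s): e\cap D(s,\sigma_j)\subseteq T\},\qquad O(T)=\{e\in M(s): e\cap T\ne\emptyset\}.$$
The move loses exactly the edges of $O(T)$ and gains at least those of $N_j(T)$.

**Lemma 2.** *Given $s$, $j$, $F$ and a function $y\ge0$ on the edges, a move $(j,T)$ that avoids $F$ and maximizes $y(N_j(T))-y(O(T))$ can be found in polynomial time.*

*Proof.* Let $D=D(s,\sigma_j)$. Form a bipartite graph with sides $N_j(D\setminus F)$ and $O(D)$, weighted by $y$, and join two edges when they share a vertex of $D$. Every $T\subseteq D\setminus F$ gives the independent set $N_j(T)\cup(O(D)\setminus O(T))$, of weight $y(N_j(T))-y(O(T))+y(O(D))$. Conversely, given an independent set, let $T$ consist of the vertices of $D$ covered by its members on the first side. The independent set given by $T$ contains it. So it suffices to find a maximum-weight independent set in a bipartite graph. ∎

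**Lemma 3.** *Let $x\ge0$ and $\eta\ge0$, and suppose that $w(N_j(T))\le u_x(T,s)+\eta$ for every move from $s$ that avoids $F$. Then every coloring $t$ that agrees with $s$ on $F$ satisfies*
$$w(M(t)\setminus M(s))\le\lambda\,u_x(D(s,t),s)+k\lambda\eta .$$

*Proof.* Let $T_j=\{v\in D(s,t):\sigma_j(v)=t(v)\}$. Then $(j,T_j)$ is a move that avoids $F$. If an edge of $M(t)\setminus M(s)$ is matched by $\sigma_j$, then $\sigma_j$ and $t$ agree on it, so it belongs to $N_j(T_j)$. The two conditions on the cover give
$$w(M(t)\setminus M(s))\le\sum_j\mu_j\,w(N_j(T_j))\le\sum_j\mu_j\big(u_x(T_j,s)+\eta\big)\le\lambda\,u_x(D(s,t),s)+k\lambda\eta .\qquad∎$$

The next lemma lets us carry such an inequality from a coloring $s'$ to a later coloring $s$, provided that little weight is lost in between.

**Lemma 4.** *Let $0\le x\le\kappa w$, let $s',s,t$ be colorings, and let $L=w(M(s')\setminus M(s))$. Then*
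$$w(M(t)\setminus M(s))\le w(M(t)\setminus M(s'))+L,\qquad u_x(D(s',t),s')\le u_x(D(s,t),s)+r\kappa L .$$

*Proof.* An edge of $M(t)\setminus M(s)$ lies in $M(t)\setminus M(s')$ or in $M(s')\setminus M(s)$, which gives the first inequality. If $e\in M(s')\cap M(s)$, then $s'$ and $s$ agree on $e$, so $e\cap D(s',t)=e\cap D(s,t)$. Every other edge of $M(s')$ contributes at most $r\kappa w_e$ to $u_x(D(s',t),s')$. ∎

Local search quickly reaches the hypothesis of Lemma 3 when $\eta$ is a polynomial fraction of the largest weight. This says nothing about the vertices of small payoff. If we lower $\eta$, a small move may enable a larger one, then a still larger one, and undo the earlier work. To prevent this, we multiply the weights of the heavy matched edges by slightly more than $r\lambda$ before lowering $\eta$. One phase later we freeze the heavy matched edges, so that the multipliers never accumulate.

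Let $0<\varepsilon<1$ and
$$\rho=r\lambda,\qquad\beta=\rho+\varepsilon,\qquad A=\beta m+k\lambda,\qquad B=\lceil5\beta^2A/\varepsilon^2\rceil .$$
The algorithm has one more integer parameter $J$, which equals 1 except in Section 2.1.

> **Algorithm IF** (inflate and freeze)
>
> Let $s_{-1}$ be the given coloring. Set $\theta_0=2\max_e w_e$, $F_0=\emptyset$ and $x_0=w$.
>
> **Phase $i$**, for $i=0,1,2,\dots$:
>
> 1. If $i\ge1$, let $F_i$ be the union of the edges of $M(s_{i-1})$ of weight at least $\theta_{i-1}$.
> 2. If $i\ge1$, set $x_i(e)=\beta w_e$ when $e\in M(s_{i-1})$ and $w_e\ge\theta_i$. Set $x_i(e)=w_e$ for the other edges.
> 3. Start from $s_{i-1}$. While some move avoiding $F_i$ has $x_i(N_j(T))-x_i(O(T))>\theta_i/B^J$, perform it. Call the result $s_i$.
> 4. Choose $\theta_{i+1}$ among $\theta_i/B,\dots,\theta_i/B^J$.
> 5. If $\theta_i\le1$, return $s_i$.

Let $\ell$ be the last phase and let $s=s_\ell$. The edges that define $F_i$ stay matched during phase $i$, so they are among the edges that define $F_{i+1}$. Thus $F_i\subseteq F_{i+1}$, the colorings $s$ and $s_i$ agree on $F_i$, and every vertex of $F_i$ lies in an edge of $M(s)$ of weight at least $\theta_{i-1}$.

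We have $w\le x_i$, $x_i(O(T))\le u_{x_i}(T,s_i)$ and $\theta_i/B^J\le\theta_{i+1}$. So Lemma 3 applies at the end of phase $i$. For every $t$ that agrees with $s_i$ on $F_i$,
$$w(M(t)\setminus M(s_i))\le\lambda\,u_{x_i}(D(s_i,t),s_i)+k\lambda\theta_{i+1}.\tag{2}$$

**Lemma 5.** *Every phase performs at most $AB^J$ moves, and $w(M(s_i))\ge w(M(s_{i-1}))$. Moreover, for $i\ge1$,*
$$w(M(s_{i-1})\setminus M(s_i))\le A\theta_i/\varepsilon .$$

*Proof.* In phase 0 each move increases the weight by more than $\theta_0/B^J$, and the weight never exceeds $A\theta_0$.

Let $i\ge1$, $N=M(s_i)\setminus M(s_{i-1})$ and $O=M(s_{i-1})\setminus M(s_i)$. By Step 1, all edges of $O$ are lighter than $\theta_{i-1}$, so $x_{i-1}=w$ on $O$. Apply (2) for phase $i-1$ with $t=s_i$, and then (1). We get
$$w(N)\le\rho\,w(O)+k\lambda\theta_i .$$
By Step 2, $x_i(N)=w(N)$ and $x_i(O)\ge\beta w(O)-\beta m\theta_i$. Therefore the total gain $g=x_i(N)-x_i(O)$ of the phase satisfies
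$$g+\varepsilon\,w(O)\le A\theta_i .$$
Each move adds more than $\theta_i/B^J$ to the gain. This bounds the number of moves and shows that $g\ge0$, which in turn bounds $w(O)$. Finally, $w(N)\ge x_i(O)\ge w(O)$. ∎

Summing over the later phases, we obtain for $0\le i\le i'\le\ell$
$$w(M(s_i)\setminus M(s_{i'}))\le2A\theta_{i+1}/\varepsilon<B\theta_{i+1}.\tag{3}$$

**Proposition 1.** *Let $t$ be a coloring and $S=D(s,t)$. If $0\le i\le \ell$ and $S\cap F_i=\emptyset$, then*
$$w(M(t)\setminus M(s))\le\lambda\,u_{x_i}(S,s)+\varepsilon B\theta_{i+1}.$$

*Proof.* The coloring $t$ agrees with $s_i$ on $F_i$, so (2) holds. We combine it with Lemma 4 for $s'=s_i$ and $\kappa=\beta$, and get
$$w(M(t)\setminus M(s))\le\lambda\,u_{x_i}(S,s)+(\rho\beta+1)L+k\lambda\theta_{i+1}.$$
By (3), $L\le2A\theta_{i+1}/\varepsilon$. The last two terms sum to at most $5\beta^2A\theta_{i+1}/\varepsilon\le\varepsilon B\theta_{i+1}$. ∎

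**Theorem 1.** *Given a game of rank $r$, a λ-cover, a coloring and $\varepsilon>0$, one can compute an $(r\lambda^2+\varepsilon)$-secure coloring in time polynomial in $k$, $\lambda$, $1/\varepsilon$ and the input length. Its weight is at least that of the given coloring, and at least $(1-\varepsilon)\mathrm{OPT}/(r\lambda)$.*

*Proof.* We may assume $\varepsilon<1$. Run Algorithm IF with $J=1$. There are $O(\log\theta_0)$ phases, so the running time follows from Lemmas 2 and 5.

Let $t$ be a coloring and $S=D(s,t)$. Suppose first that no edge of $M(s)$ meets $S$. Then $S\cap F_\ell=\emptyset$, and Proposition 1 gives $w(M(t)\setminus M(s))\le\varepsilon\theta_\ell<1$. This quantity is an integer, so it is zero.

Otherwise, let $h$ be the largest weight of an edge of $M(s)$ that meets $S$. Since $\theta_\ell\le1\le h<\theta_0$, there is an $i\in\{1,\dots,\ell\}$ with $\theta_i\le h<\theta_{i-1}$. Then $S\cap F_i=\emptyset$ and $B\theta_{i+1}\le h\le u(S,s)$. Proposition 1 gives
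$$w(M(t)\setminus M(s))\le(\lambda\beta+\varepsilon)\,u(S,s)=\big(r\lambda^2+(\lambda+1)\varepsilon\big)\,u(S,s).$$

For the weight, let $t$ be optimal. By (2) for $i=0$ and by (1),
$$\mathrm{OPT}\le w(M(t)\cap M(s_0))+\rho\,w(M(s_0)\setminus M(t))+k\lambda\theta_1\le\rho\,w(M(s_0))+\varepsilon\,\mathrm{OPT},$$
because $k\lambda\theta_1\le(2A/B)\max_e w_e\le\varepsilon\,\mathrm{OPT}$. By Lemma 5, no phase decreases the weight. It remains to replace $\varepsilon$ by $\varepsilon/(\lambda+1)$. ∎

Taking $\lambda=1$, replacing $\varepsilon$ by $\varepsilon/r$ and using Lemma 1, we obtain our main result.

**Theorem 2.** *Given an edge-colored graph with positive rational weights, a coloring and $\varepsilon>0$, a $(4+\varepsilon)$-stable coloring can be computed deterministically in time polynomial in the input length and $1/\varepsilon$. Its weight is at least that of the given coloring, and at least $(1/2-\varepsilon)\mathrm{OPT}$. For edge-colored hypergraphs of rank $r$, the same holds with $r^2+\varepsilon$ and $1/r-\varepsilon$.*

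In particular, every approximation algorithm for Max-k-CC can be made to return a $(4+\varepsilon)$-stable coloring, with the same approximation ratio.

### 2.1 The Factor 2+ε Outside a Small Set of Vertices

Inflation harms only the vertices whose heaviest matched edge lies just above a threshold. By choosing the thresholds with care, we can make these vertices few.

**Theorem 3.** *Let $0<\varepsilon,\delta<1$. For an edge-colored graph, one can compute a coloring as in Theorem 2, together with a set $X$ of at most $\delta n$ vertices, such that no coalition disjoint from $X$ can increase the payoff of each member by a factor larger than $2+\varepsilon$. The running time is $(2mk/\varepsilon)^{O(\delta^{-1}\log n)}$ times a polynomial in the input length.*

*Proof.* Let $J=\lceil\log_{1+\delta}n\rceil+2$. We specify Step 4 of phase $i$. Let $h_i(v)$ be the largest weight of an edge of $M(s_i)$ containing $v$, or 0 if there is none. For $1\le p\le J$, put
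$$Z_p=\{v:\theta_i/B^p\le h_i(v)<\theta_i/B^{p-1}\}.$$
Some $p\le J$ satisfies $|Z_p|\le\delta\,|Z_1\cup\dots\cup Z_{p-1}|$. Otherwise $Z_1$ would be nonempty, and the union of all these sets would have at least $(1+\delta)^{J-1}>n$ vertices. For such a $p$, set $\theta_{i+1}=\theta_i/B^p$, $X_i=Z_p$ and $Y_i=Z_1\cup\dots\cup Z_{p-1}$. Let $X=\bigcup_iX_i$. The guarantees of Theorem 1 hold for any choices in Step 4, and Lemma 5 gives the running time.

By (3), an edge of $M(s_i)$ of weight at least $B\theta_{i+1}$ is matched at the end of every later phase. So a vertex $v\in Y_i$ has $h_{i'}(v)\ge B\theta_{i+1}>\theta_{i'}$ for all $i'>i$. The sets $Y_i$ are therefore disjoint, and $|X|\le\delta n$.

Let $S=D(s,t)$ be disjoint from $X$. We claim that $w(M(t)\setminus M(s))\le(1+\varepsilon)u(S,s)$. The case where no edge of $M(s)$ meets $S$ was settled in Theorem 1. Otherwise take $h$ and $i$ as in that proof, so that $\theta_i\le h<\theta_{i-1}$.

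*First case: $h\ge B\theta_i$.* We apply Proposition 1 to phase $i-1$. The edges of $M(s)$ that meet $S$ are lighter than $\theta_{i-1}$, so $u_{x_{i-1}}(S,s)=u(S,s)$. The error term is $\varepsilon B\theta_i\le\varepsilon h$.

*Second case: $h<B\theta_i$.* Every $v\in S$ has $h_{i-1}(v)<B\theta_i$, since an edge of $M(s_{i-1})$ of weight at least $B\theta_i$ is still matched in $s$. As $v\notin X_{i-1}$, it follows that $h_{i-1}(v)<\theta_i$. Hence no edge meeting $S$ is inflated in phase $i$, and $u_{x_i}(S,s)=u(S,s)$. We apply Proposition 1 to phase $i$, with error term at most $\varepsilon\theta_i\le\varepsilon h$.

Since $h\le u(S,s)$, the claim holds in both cases. By (1), $u(S,t)\le(2+2\varepsilon)u(S,s)$, and we rescale $\varepsilon$. ∎

## 3 Coordination Games with k Actions

In a *coordination game of arity $r$*, each player has at most $k$ actions. We are given the tables of several nonnegative functions, each depending on the actions of at most $r$ players. A player earns the sum of the functions in which it takes part. The case $r=2$ is that of polymatrix coordination games with individual preferences [21]. Turning each nonzero table entry into an edge gives a game of rank $r$. Players with fewer than $k$ actions are handled by the remark after Lemma 1.

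The usual construction of $r$-wise independent variables provides a cover.

**Lemma 6.** *For every integer $a\ge1$, a game of rank $r$ has a λ-cover with $\lambda=k^{r-1}(1+1/a)^r$. For fixed $r$, it can be computed in time polynomial in $n$, $k$ and $a$.*

*Proof.* Take a prime $P$ between $\max(n,ak)$ and twice this number, and let $a'=\lfloor P/k\rfloor\ge a$. Identify the vertices with distinct elements of $\mathbb F_P$, and split $\mathbb F_P$ into $k$ classes of size $a'$ or $a'+1$. For each polynomial $f$ of degree less than $r$, color $v$ by the class of $f(v)$, and give this coloring the multiplier $(a')^{-r}$. An edge with $r'$ vertices is matched by at least $(a')^{r'}P^{r-r'}\ge(a')^r$ of these colorings. A vertex has a given color in at most $(a'+1)P^{r-1}\le k^{r-1}(a'+1)^r$ of them. ∎

Theorem 1 and Lemma 1 now give the following.

**Corollary 1.** *For fixed $r$, an $(r^2k^{2r-2}+\varepsilon)$-stable outcome of a coordination game of arity $r$ with $k$ actions can be computed in time polynomial in $k$, $1/\varepsilon$ and the input length.*

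### 3.1 Polymatrix Games

For $r=2$, Corollary 1 loses the factor $\lambda\approx k$ twice, once in the inflation and once in Lemma 3. We now lose it only once. To do so, we cap the credit that a vertex receives for its new edges, after which a constant inflation suffices.

Let $r=2$, and redefine
$$A=5m^2+25m+k+2n,\qquad B=\lceil500\lambda A\rceil .$$
We keep phase 0 and Steps 1, 4 and 5 of Algorithm IF, with $J=1$. The facts about the sets $F_i$ remain true. For $i\ge1$ we replace Steps 2 and 3, and we maintain the following invariant:
$$w(N_j(T))\le4\,u(T,s_{i-1})+\theta_i\quad\text{for every move }(j,T)\text{ from }s_{i-1}\text{ that avoids }F_i.\tag{$Q_i$}$$
Phase 0 establishes $(Q_1)$.

Consider a phase $i\ge1$, and write $s^\circ=s_{i-1}$, $F=F_i$, $\theta=\theta_i$ and $\eta=\theta_{i+1}$. The *budget* of a vertex $v$ is $b_v=4u(v,s^\circ)+\theta$. For each $j$, let $E_j$ be the set of edges $e\in M(\sigma_j)\setminus M(s^\circ)$ such that $e\cap D(s^\circ,\sigma_j)$ is disjoint from $F$.

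**Lemma 7.** *For each $j$, the weight of every $e\in E_j$ can be split, in polynomial time, into shares $a_j(e,v)\ge0$ among the vertices $v\in e\cap D(s^\circ,\sigma_j)$, so that $\sum_ea_j(e,v)\le b_v$ for every $v$.*

*Proof.* Let $H\subseteq E_j$ be nonempty, and let $T$ be the union of the sets $e\cap D(s^\circ,\sigma_j)$ for $e\in H$. Then $T\neq\emptyset$ and $H\subseteq N_j(T)$, so $(Q_i)$ gives $w(H)\le\sum_{v\in T}b_v$. This is Hall's condition, and a maximum flow gives the shares. ∎

All other shares are zero. Let $I$ be the set of edges of $M(s^\circ)$ of weight at least $\theta$. For an edge $e$ and a coloring $z$, define
$$x(e)=\min(w_e,5m\theta)+\frac{w_e}{\lambda}+25\,w_e\,\mathbf 1[e\in I],$$
$$\Psi(z)=x(M(z))+\sum_{v\in D(s^\circ,z)}\min\big(2b_v,\,u(v,z)\big).$$
A vertex $v$ is *poor* in $z$ if $u(v,z)\le b_v$. From the current coloring $z$ we allow two kinds of steps.

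- A move $(j,T)$ that avoids $F$. Its *credit* is $x(N_j(T))$ plus the shares $a_j(e,v)$ with $e\in N_j(T)$ and $v$ poor in $z$.
- A change of color of a single vertex outside $F$. Its *credit* is the sum of $x$ over the edges that become matched.

In both cases the *charge* is $x(O)+2w(O)$, where $O$ is the set of edges lost. The phase starts from $s^\circ$ and performs steps as long as some credit exceeds its charge by more than $\eta$. Such a step can be found by Lemma 2 and by enumeration. The result is $s_i$.

**Lemma 8.** *A step increases Ψ by at least its credit minus its charge.*

*Proof.* Let the step lead from $z$ to $z'$. Let $f_v$ be the term of $v$ in the sum defining Ψ, taken as 0 when $v$ has the color $s^\circ(v)$. Let $l_v$ be the weight of the lost edges containing $v$, and let $g_v$ be the sum of the shares of $v$ counted in the credit. Since $\sum_vl_v\le2w(O)$, it suffices to show that
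$$f_v(z')\ge f_v(z)+g_v-l_v .$$

Suppose that $z'(v)=s^\circ(v)$. Then $g_v=0$, because $v$ has shares only in edges that demand another color of it. Either $z(v)=s^\circ(v)$ and $f_v(z)=0$, or $v$ has changed color and $l_v=u(v,z)\ge f_v(z)$. The inequality holds in both cases.

Suppose that $z'(v)\ne s^\circ(v)$. We have $u(v,z')\ge u(v,z)+g_v-l_v$. If $v$ is poor in $z$, the right-hand side is at most $2b_v$, so it is also a lower bound on $f_v(z')$, and the inequality follows. Otherwise $g_v=0$ and $f_v(z')\ge\min(2b_v,u(v,z))-l_v\ge f_v(z)-l_v$. ∎

**Lemma 9.** *The phase performs at most $AB$ steps, $w(M(s_{i-1})\setminus M(s_i))\le A\theta_i$, and $(Q_{i+1})$ holds.*

*Proof.* Let $z$ be any coloring reached in the phase. Put $R=D(s^\circ,z)$, $N=M(z)\setminus M(s^\circ)$ and $O=M(s^\circ)\setminus M(z)$. By (1), $u(R,s^\circ)\le2w(O)$. Lemma 3, applied to $(Q_i)$ with the function $4w$, gives $w(N)\le8\lambda w(O)+k\lambda\theta$. Consequently
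$$x(N)\le8w(O)+(5m^2+k)\theta,\qquad\sum_{v\in R}2b_v\le16w(O)+2n\theta,\qquad x(O)\ge25w(O)-25m\theta .$$
Together these give $\Psi(z)-\Psi(s^\circ)+w(O)\le A\theta$. By Lemma 8, each step increases Ψ by more than $\theta/B$. The first two claims follow.

Now take a move $(j,T)$ from $s_i$ that avoids $F_{i+1}$. The edges of $O(T)$ are lighter than $\theta$, so the charge is at most $4w(O(T))$. Since the phase has ended,
$$x(N_j(T))\le4w(O(T))+\eta<5m\theta .$$
Thus every edge $e\in N_j(T)$ is lighter than $5m\theta$, and so $x(e)\ge w_e$. This yields $w(N_j(T))\le4u(T,s_i)+\eta$. ∎

**Proposition 2.** *Let $i\ge1$, let $t$ agree with $s_i$ on $F_i$, and let $S=D(s_i,t)$. Then*
$$w(M(t)\setminus M(s_i))\le59\lambda\,u(S,s_i)+(n+k)\lambda\theta_{i+1}.$$

*Proof.* We have $x\le27w$, so a step from $s_i$ that recolors a set $T$ has charge at most $29u(T,s_i)$. Its credit is therefore at most $29u(T,s_i)+\eta$.

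Consider first the edges of $M(t)$ that meet $S$ in a single vertex $v$. They become matched when $v$ alone takes the color $t(v)$. Since $x\ge w/\lambda$, their weight is at most $\lambda(29u(v,s_i)+\eta)$. The sum over $v\in S$ is at most $29\lambda u(S,s_i)+n\lambda\eta$.

Let $H$ be the set of edges of $M(t)$ with two vertices in $S$, and let $T_j=\{v\in S:\sigma_j(v)=t(v)\}$. An edge $e\in H\cap M(\sigma_j)$ is contained in $T_j$ and belongs to $N_j(T_j)$. If $e\in M(s^\circ)$, then $x(e)\ge w_e$, because $e$ is in $I$ or is lighter than $\theta$. Otherwise $e\in E_j$, and $w_e$ is split into shares among vertices of $T_j$. The shares of the poor vertices are part of the credit of the move $(j,T_j)$. The shares of any other vertex $v$ sum to at most $b_v<u(v,s_i)$. Hence
$$w(H\cap M(\sigma_j))\le30\,u(T_j,s_i)+\eta .$$
Multiplying by $\mu_j$ and summing, as in Lemma 3, gives $w(H)\le30\lambda u(S,s_i)+k\lambda\eta$. ∎

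**Theorem 4.** *In a polymatrix coordination game with nonnegative rational payoffs and at most $k$ actions per player, a $120k$-stable outcome can be computed deterministically in time polynomial in $k$ and the input length.*

*Proof.* Use the cover of Lemma 6 with $a=300$. The running time follows from Lemmas 2, 7 and 9. Let $s=s_\ell$ be the output. By Lemma 9, $w(M(s_i)\setminus M(s))\le2A\theta_{i+1}$ for every $i$.

Let $S=D(s,t)$ be disjoint from $F_i$, where $1\le i\le\ell$. Proposition 2 and Lemma 4 with $\kappa=1$ give
$$w(M(t)\setminus M(s))\le59\lambda\,u(S,s)+\big((118\lambda+1)\,2A+(n+k)\lambda\big)\theta_{i+1}\le59\lambda\,u(S,s)+\theta_i/2 .$$
We choose $i$ as in the proof of Theorem 1. If no edge of $M(s)$ meets $S$, we take $i=\ell$, and the left-hand side is zero by integrality. Otherwise we may take $i$ with $\theta_i\le u(S,s)$. So $s$ is $59.5\lambda$-secure. Since $119\lambda\le120k$, Lemma 1 completes the proof. ∎

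## 4 Complexity

The factor of Theorem 2 does not depend on $k$, whereas that of Theorem 4 does. We show that this difference is unavoidable. The following lemma is a slightly weaker form of the bound on the price of anarchy in [21].

**Lemma 10.** *In a game of rank 2, an α-stable coloring $s$ has weight at least $\mathrm{OPT}/(2\alpha+1)$.*

*Proof.* Start with an optimal coloring $t$. As long as $t\ne s$, stability provides a vertex $v\in D(s,t)$ with $u(v,t)\le\alpha\,u(v,s)$. Resetting $t(v)$ to $s(v)$ lowers the weight of $t$ by at most this amount. Each vertex is reset at most once, so $\mathrm{OPT}-w(M(s))\le\alpha\,u(V,s)\le2\alpha\,w(M(s))$. ∎

We use two known results on weighted Max 2-CSP over a domain of size $k$. There is a constant $c'>0$ such that, for every sufficiently large $k$:

- it is NP-hard to achieve the approximation ratio $k^{-c'}$ [7,22];
- under the Unique Games Conjecture, it is NP-hard to achieve the ratio $(\log k)/(c'k)$ [14,19].

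A proof of the conjecture has been announced in [20]. We keep it as an assumption.

**Theorem 5.** *Assume P ≠ NP. There is a constant $c>0$ such that, for every sufficiently large $k$, no polynomial-time algorithm computes a $k^c$-stable outcome in all polymatrix coordination games with $k$ actions. Under the Unique Games Conjecture, the same is true of $(ck/\log k)$-stable outcomes.*

*Proof.* An instance of Max 2-CSP is a polymatrix coordination game in which a satisfied constraint pays its weight to both of its variables. By Lemma 10, an α-stable outcome with $\alpha\ge1$ has approximation ratio at least $1/(3\alpha)$. Take $c=c'/3$. ∎

Under these assumptions, the best factor achievable in polynomial time for polymatrix coordination games lies between $\Omega(k/\log k)$ and $O(k)$. For edge-colored graphs with arbitrary weights, we leave open whether a polynomial-time algorithm can reach a factor below 4 for all coalitions.
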